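\documentclass[]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\RDbar}{\overline{\mathcal{RD}}^{\star}}

\begin{document}

\title{A Short Converse for Two-Encoder Source Coding \\ under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Courtade and Weissman that the Berger-Tung inner bound is tight for two-encoder source coding under logarithmic loss, for every memoryless pair of sources with finite alphabets. The converse combines the chain rule with one observation: each test channel achieves a pentagon of rate pairs on which both distortions are affine functions of the sum rate. It uses no CEO problem, no tuning argument and no Csisz\'ar sum identity. We recover the original cardinality bounds and, with no further work, the stronger converse for non-product reproductions.
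\end{abstract}

\section{Introduction}

In the multiterminal source coding problem, two encoders separately describe correlated sources $Y_1$ and $Y_2$ to a decoder, which must reproduce each source to within a given distortion. The rate distortion region is unknown in general. The quantize-and-bin scheme of Berger and Tung \cite{Berger,Tung} gives an inner bound, which is tight in several cases:
\begin{itemize}
\item Both sources are reproduced losslessly (Slepian and Wolf \cite{SW}).
\item One source is reproduced losslessly and the other is not (Berger and Yeung \cite{BY}).
\item The sources are jointly Gaussian and distortion is quadratic (Wagner, Tavildar and Viswanath \cite{WTV}).
\item The source pair has full support on a finite alphabet, the distortion measures are finite and vanish exactly on the diagonal, and both distortions are small enough (Chen, Sun and Xu \cite{CSX}).
\end{itemize}

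Courtade and Weissman \cite{CW} proved that under logarithmic loss the bound is tight for all finite-alphabet sources at all distortions. They gave two proofs of the converse.\footnote{Numbered items in \cite{CW} refer to the arXiv version.} The first solves a CEO problem, couples the given problem to a one-parameter family of CEO problems, and tunes the parameter by an existence lemma. The second \cite[Appendix E]{CW} also covers non-product reproductions. It uses the Csisz\'ar sum identity to derive an outer bound that treats the two sources asymmetrically. It then compares this bound with the inner bound in four cases, each with its own timesharing fraction and two distortion estimates. Later work such as \cite{Courtade,UAZ} applies the theorem as stated, and we know of no other proof.

The present paper gives a shorter one. The idea is to keep track of neither distortion during single-letterization. If $F_1,F_2$ are the messages of a code of blocklength $n$, then
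\begin{align}
H(Y_1^n|F_1,F_2)=nH(Y_1)-H(F_1,F_2)+H(F_2|Y_1^n), \label{eq:block}
\end{align}
and likewise for $Y_2^n$. Thus each bit sent lowers both equivocations by one bit, apart from the two \emph{overheads} $H(F_2|Y_1^n)$ and $H(F_1|Y_2^n)$. We extract from the code a single-letter test channel that has exactly the same overheads per symbol and carries at least as much information. We then show that a test channel can be run at lower rates with no increase in either overhead. Running it at the rates of the code proves the theorem.

\subsection{Our Contributions}
We prove the main theorem of Courtade and Weissman \cite[Theorem 6]{CW} at full strength, including its cardinality bounds, together with their strengthened converse \cite[Theorem 13]{CW}. Beyond elementary facts, we quote two classical results: the Berger-Tung coding theorem, for achievability, and the Fenchel-Eggleston theorem, for the size of the timesharing alphabet. No result of \cite{CW} is assumed. Their CEO theorem is not needed, and we do not reprove it.

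Several ingredients are borrowed. Conditioning on the past of one source and the future of the other is the choice made in \cite[Appendix E]{CW}. It also appears in Kaspi's converse for two-way source coding \cite{Kaspi}. The exact identity for the overheads in Lemma \ref{lem:single} is the direct-sum identity for internal information cost \cite{BBCR,BR}, specialized to simultaneous messages. Handling a vertex by silencing an encoder is the device used for the CEO problem in \cite[Theorem 3]{CW}, and Lemma \ref{lem:pentagon} is a two-distortion counterpart of that step. The bounds on the auxiliary alphabets are due to Jana \cite{Jana}.

What is new is the reduction of the converse to the two overheads. Once they are fixed, the same convex combination of five vertices serves both distortion constraints. This is what removes the tuning argument from the first proof in \cite{CW}, and the intermediate outer bound and its case analysis from the second.

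\subsection{Organization}
Section \ref{sec:def} states the problem. Section \ref{sec:main} contains the inner bound, the converse, its stronger form and an example. Section \ref{sec:conc} closes with some remarks, and Appendix \ref{app:card} proves the cardinality bounds.

\section{Problem Definition}\label{sec:def}

We keep the notation of \cite{CW}. The pairs $(Y_{1,j},Y_{2,j})$, $1\le j\le n$, are independent copies of $(Y_1,Y_2)$, which has an arbitrary pmf $p(y_1,y_2)$ on a finite set $\mathcal{Y}_1\times\mathcal{Y}_2$. We write $Y_i^j=(Y_{i,1},\dots,Y_{i,j})$ and $Y_{i,j}^n=(Y_{i,j},\dots,Y_{i,n})$. Empty strings are constants, and logarithms are to base 2.

A reproduction symbol $\hat y_i$ is a pmf on $\mathcal{Y}_i$. Its logarithmic loss, for symbols and for sequences, is
\begin{align*}
d(y_i,\hat y_i)=\log\frac{1}{\hat y_i(y_i)},\qquad
d(y_i^n,\hat y_i^n)=\frac1n\sum_{j=1}^n d(y_{i,j},\hat y_{i,j}).
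\end{align*}
In a code of blocklength $n$, encoder $i$ sends a message $F_i=g_i(Y_i^n)\in\{1,\dots,M_i\}$, and the decoder forms sequences $\hat Y_i^n=\psi_i(F_1,F_2)$ of reproduction symbols. We call $(R_1,R_2,D_1,D_2)\in\mathbb{R}^4$ \emph{strict-sense achievable} if some code satisfies
\begin{align*}
R_i\ge\frac1n\log M_i \quad\mbox{and}\quad D_i\ge \mathbb{E}\,d(Y_i^n,\hat Y_i^n)\quad\mbox{for $i=1,2$.}
\end{align*}

\begin{definition}
The rate distortion region $\RDbar$ is the closure of the set of strict-sense achievable vectors.
\end{definition}

\section{The Rate Distortion Region}\label{sec:main}

\subsection{Inner Bound}

By a \emph{test channel} we mean a triple $(U_1,U_2,Q)$ of finite-valued random variables whose joint pmf with $(Y_1,Y_2)$ factors as
\begin{align*}
p(q)\,p(y_1,y_2)\,p(u_1|y_1,q)\,p(u_2|y_2,q).
\end{align*}

\begin{definition}\label{def:inner}
The region $\RD^i$ consists of the vectors $(R_1,R_2,D_1,D_2)$ such that
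\begin{align}
\left.\begin{array}{rl}
R_1&\ge I(Y_1;U_1|U_2,Q)\\
R_2&\ge I(Y_2;U_2|U_1,Q)\\
R_1+R_2&\ge I(Y_1,Y_2;U_1,U_2|Q)\\
D_1&\ge H(Y_1|U_1,U_2,Q)\\
D_2&\ge H(Y_2|U_1,U_2,Q)
\end{array}\right\}\label{eq:BT}
\end{align}
for some test channel with $|\mathcal{U}_1|\le|\mathcal{Y}_1|$, $|\mathcal{U}_2|\le|\mathcal{Y}_2|$ and $|\mathcal{Q}|\le5$.
\end{definition}

Increasing a coordinate of a vector in $\RD^i$ clearly keeps it in $\RD^i$. We also need the following routine facts, which are proved in Appendix \ref{app:card}.

\begin{lemma}\label{lem:card}
The region $\RD^i$ is closed and convex. It does not change if the cardinality bounds are dropped from Definition \ref{def:inner}.
\end{lemma}

\begin{theorem}\label{thm:ach}
$\RD^i\subseteq\RDbar$.
\end{theorem}

As in \cite{CW}, this is a special case of the classical coding theorem.

\begin{proposition}[Berger-Tung \cite{Berger,Tung}; see {\cite[Theorem 12.1]{EK}}]\label{prop:BT}
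Let $d_1,d_2$ be nonnegative, finite-valued distortion measures with finite reproduction alphabets. Fix a test channel and reproduction functions $f_i(u_1,u_2,q)$, and let $(R_1,R_2)$ satisfy the first three inequalities in \eqref{eq:BT} strictly. Then for every $\epsilon>0$ there is a code with rates at most $R_i$ and expected per-symbol distortions at most $\mathbb{E}\,d_i(Y_i,f_i(U_1,U_2,Q))+\epsilon$, for $i=1,2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Suppose \eqref{eq:BT} holds, and let $0<\delta<1$. Take $f_i(u_1,u_2,q)$ to be the pmf $y_i\mapsto(1-\delta)p(y_i|u_1,u_2,q)+\delta/|\mathcal{Y}_i|$, choosing the conditional pmf arbitrarily when $p(u_1,u_2,q)=0$. These finitely many reproductions have finite loss, and
\begin{align*}
\mathbb{E}\,d(Y_i,f_i(U_1,U_2,Q))\le H(Y_i|U_1,U_2,Q)-\log(1-\delta).
\end{align*}
Apply Proposition \ref{prop:BT} at rates $R_i+\delta$ with $\epsilon=\delta$, and let $\delta\to0$.
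\end{proof}

\subsection{A Matching Outer Bound}

\begin{theorem}[Courtade and Weissman]\label{thm:main}
For every pmf $p(y_1,y_2)$ on a finite alphabet, $\RD^i=\RDbar$.
\end{theorem}

To each test channel we attach three rates and two overheads:
\begin{gather*}
r_1=I(Y_1;U_1|Q),\qquad r_2=I(Y_2;U_2|Q),\qquad s=I(Y_1,Y_2;U_1,U_2|Q),\\
e_1=I(Y_1;U_1|Y_2,Q),\qquad e_2=I(Y_2;U_2|Y_1,Q).
\end{gather*}
Expand $s$ by the chain rule, once in $(U_1,U_2)$ and once in $(Y_1,Y_2)$. Since $U_i$ is independent of the other variables given $(Y_i,Q)$, we obtain
\begin{align}
s&=r_2+I(Y_1;U_1|U_2,Q), \label{eq:rate}\\
s&=I(Y_1;U_1,U_2|Q)+e_2=H(Y_1)-H(Y_1|U_1,U_2,Q)+e_2, \label{eq:dist}
\end{align}
and the same identities with the indices exchanged. Also
\begin{align*}
0\le I(Y_1;U_1|U_2,Q)=H(U_1|U_2,Q)-H(U_1|Y_1,Q)\le r_1,
\end{align*}
so $\max\{r_1,r_2\}\le s\le r_1+r_2$. Hence the set
\begin{align*}
\Pi=\{(\rho_1,\rho_2):\ 0\le\rho_1\le r_1,\ \ 0\le\rho_2\le r_2,\ \ \rho_1+\rho_2\le s\}
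\end{align*}
is the possibly degenerate pentagon with vertices
\begin{align*}
(0,0),\quad (r_1,0),\quad (0,r_2),\quad (r_1,s-r_1),\quad (s-r_2,r_2).
\end{align*}
Our first step shows that the test channel can be run at any rate pair in $\Pi$.

\begin{lemma}\label{lem:pentagon}
For every test channel and every $(\rho_1,\rho_2)\in\Pi$, the vector
\begin{align}
\big(\rho_1,\ \rho_2,\ H(Y_1)-\rho_1-\rho_2+e_2,\ H(Y_2)-\rho_1-\rho_2+e_1\big) \label{eq:point}
\end{align}
belongs to $\RD^i$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:card}, we may ignore the cardinality bounds, and $\RD^i$ is convex. Since \eqref{eq:point} is affine in $(\rho_1,\rho_2)$, only the vertices need checking.

The last two vertices lie on the face $\rho_1+\rho_2=s$. On this face $\rho_1\ge s-r_2$ and $\rho_2\ge s-r_1$, so \eqref{eq:point} satisfies \eqref{eq:BT} by \eqref{eq:rate} and \eqref{eq:dist}.

Each of the other three vertices lies on this face for the test channel in which $U_1$, $U_2$ or both are replaced by constants. For instance, making $U_2$ constant turns $(r_1,r_2,s)$ into $(r_1,0,r_1)$. Replacing $U_i$ by a constant lowers $e_i$ to zero and leaves the other overhead unchanged. So \eqref{eq:point} is coordinatewise at least as large as a vector in $\RD^i$.
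\end{proof}

Our second step turns a code into a test channel with the same overheads.

\begin{lemma}\label{lem:single}
For any messages $F_1=g_1(Y_1^n)$ and $F_2=g_2(Y_2^n)$, there is a test channel with
\begin{gather}
H(F_1|Y_2^n)=ne_1,\qquad H(F_2|Y_1^n)=ne_2, \label{eq:same}\\
H(F_1)\le nr_1,\qquad H(F_2)\le nr_2,\qquad H(F_1,F_2)\le ns. \label{eq:more}
\end{gather}
\end{lemma}

\begin{proof}
Let $Q_j=(Y_1^{j-1},Y_{2,j+1}^n)$. Given $Q_j$, the three blocks
\begin{align*}
A_j=Y_2^{j-1},\qquad (Y_{1,j},Y_{2,j}),\qquad B_j=Y_{1,j+1}^n
\end{align*}
are independent, and the middle one has pmf $p(y_1,y_2)$. Moreover, $F_1$ is a function of $(Y_{1,j},Q_j,B_j)$ and $F_2$ is a function of $(Y_{2,j},Q_j,A_j)$. Thus $B_j$ and $A_j$ act as private randomness for the two encoders. With $T$ uniform on $\{1,\dots,n\}$ and independent of the sources, it follows that
\begin{align*}
U_1=F_1,\qquad U_2=F_2,\qquad Q=(T,Q_T)
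\end{align*}
is a test channel for $(Y_1,Y_2)=(Y_{1,T},Y_{2,T})$. The construction is unchanged if we exchange the sources and reverse time, so it is enough to prove the claims about $e_1$, $r_1$ and $s$.

By the chain rule,
\begin{align*}
H(F_1|Y_2^n)=I(Y_1^n;F_1|Y_2^n)&=\sum_{j=1}^n I(Y_{1,j};F_1|Y_{2,j},Q_j,A_j)\\
&=\sum_{j=1}^n I(Y_{1,j};F_1|Y_{2,j},Q_j)=ne_1.
\end{align*}
We may drop $A_j$ because it is independent of $(Y_{1,j},Y_{2,j},F_1)$ given $Q_j$. This proves \eqref{eq:same}.

Next, $Q_j$ contains $Y_1^{j-1}$ and is independent of $Y_{1,j}$. So for any function $W$ of the messages,
\begin{align*}
I(Y_1^n;W)=\sum_{j=1}^n I(Y_{1,j};W,Y_1^{j-1})\le\sum_{j=1}^n I(Y_{1,j};W,Q_j)=nI(Y_1;W|Q).
\end{align*}
Taking $W=F_1$ gives $H(F_1)\le nr_1$. Taking $W=(F_1,F_2)$, and using \eqref{eq:same} and \eqref{eq:dist}, gives
\begin{align*}
H(F_1,F_2)=I(Y_1^n;F_1,F_2)+H(F_2|Y_1^n)\le nI(Y_1;U_1,U_2|Q)+ne_2=ns,
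\end{align*}
which completes \eqref{eq:more}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:ach}, and since $\RD^i$ is closed, it suffices to show that every strict-sense achievable $(R_1,R_2,D_1,D_2)$ lies in $\RD^i$. Fix a code that achieves it, take the test channel of Lemma \ref{lem:single}, and put
\begin{align*}
\rho_1=\frac1nH(F_1)\le R_1,\qquad \rho_2=\frac1nH(F_2|F_1)\le R_2.
\end{align*}
Then $(\rho_1,\rho_2)\in\Pi$ by \eqref{eq:more}. The decoder's output defines a pmf $\hat P_1(y_1^n)=\prod_j\hat Y_{1,j}(y_{1,j})$ on $\mathcal{Y}_1^n$ that depends only on $(F_1,F_2)$. Therefore
\begin{align}
nD_1\ge\mathbb{E}\log\frac1{\hat P_1(Y_1^n)}&\ge H(Y_1^n|F_1,F_2) \label{eq:gibbs}\\
&=nH(Y_1)-H(F_1,F_2)+H(F_2|Y_1^n) \label{eq:expand}\\
&=n\big(H(Y_1)-\rho_1-\rho_2+e_2\big). \label{eq:last}
\end{align}
Here:
\begin{itemize}
\item \eqref{eq:gibbs} is the nonnegativity of relative entropy, applied for each value of $(F_1,F_2)$.
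\item \eqref{eq:expand} is \eqref{eq:block}. It comes from expanding $H(Y_1^n,F_1,F_2)$ in two orders, $F_1$ being a function of $Y_1^n$.
\item \eqref{eq:last} uses \eqref{eq:same} and $H(F_1,F_2)=n(\rho_1+\rho_2)$.
\end{itemize}
In the same way, $D_2\ge H(Y_2)-\rho_1-\rho_2+e_1$. So $(R_1,R_2,D_1,D_2)$ is coordinatewise at least \eqref{eq:point}, which lies in $\RD^i$ by Lemma \ref{lem:pentagon}.
\end{proof}

\subsection{A stronger converse}

Suppose the decoder may output arbitrary pmfs $\hat P_i$ on $\mathcal{Y}_i^n$, with distortions $\frac1n\mathbb{E}\log(1/\hat P_i(Y_i^n))$. Call $(R_1,R_2,D_1,D_2)$ \emph{sequence-achievable} if for every $\epsilon>0$ some such code has rates at most $R_i$ and distortions at most $D_i+\epsilon$.

\begin{theorem}\label{thm:strong}
For every pmf $p(y_1,y_2)$ on a finite alphabet, all sequence-achievable vectors lie in $\RD^i$.
\end{theorem}

\begin{proof}
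Inequality \eqref{eq:gibbs} does not use the product form of $\hat P_1$, and the decoder appears nowhere else. The proof of Theorem \ref{thm:main} thus gives $(R_1,R_2,D_1+\epsilon,D_2+\epsilon)\in\RD^i$ for every $\epsilon>0$, and $\RD^i$ is closed.
\end{proof}

\subsection{An Example: A single parity bit}

The test channel of Lemma \ref{lem:single} may need more rate than the code it came from, which is why Lemma \ref{lem:pentagon} is required. Let $Y_1=Y_2$ be a fair bit and $n=2$. Let $F_1=Y_{1,1}\oplus Y_{1,2}$, and let $F_2$ be constant. A decoder that outputs the posterior of the whole block attains $(R_1,R_2,D_1,D_2)=(\frac12,0,\frac12,\frac12)$.

Here $Q$ reveals the other bit of the block, so $(U_1,Q)$ determines the source symbol. We get $r_1=s=1$ and $r_2=e_1=e_2=0$, and the test channel needs twice the rate of the code. The pentagon is the segment from $(0,0)$ to $(1,0)$, and \eqref{eq:point} at its midpoint is exactly $(\frac12,0,\frac12,\frac12)$. In effect, the proof replaces the parity code by one that sends every other bit.

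\section{Concluding Remarks}\label{sec:conc}

The loss function enters the converse only through \eqref{eq:gibbs}. Lemmas \ref{lem:pentagon} and \ref{lem:single} are statements about entropies, and both are symmetric in the two sources.

The number of encoders matters in Lemma \ref{lem:single}. At every time other than $j$, the variable $Q_j$ reveals one source symbol, and the symbol that remains hidden is seen by only one encoder. With three sources, two dependent symbols could remain hidden. Some obstruction is unavoidable: as observed in \cite{CW}, the example of K\"orner and Marton \cite{KM} shows that the Berger-Tung bound is not always tight for three encoders, even under logarithmic loss.

\appendix

\section{Cardinality Bounds and Convexity}\label{app:card}

We use the Fenchel-Eggleston theorem \cite{Eggleston}, \cite[Appendix A]{EK}: every point in the convex hull of a compact connected set $K\subset\mathbb{R}^k$ is a convex combination of at most $k$ points of $K$. The rest is a standard support reduction, in the spirit of \cite{Jana}.

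\begin{proof}[Proof of Lemma \ref{lem:card}]
For a test channel, let $v\in\mathbb{R}^5$ list the right-hand sides of \eqref{eq:BT}. It is the $p(q)$-average of the vectors obtained by fixing $Q=q$. Let $K$ be the set of vectors $v$ with $Q$ constant and $|\mathcal{U}_i|\le|\mathcal{Y}_i|$. This set is a continuous image of a product of simplices, so it is compact and connected. By the Fenchel-Eggleston theorem, the test channels allowed in Definition \ref{def:inner} yield exactly the compact convex set $\operatorname{conv}K$. Hence
\begin{align*}
\RD^i=\big\{(R_1,R_2,D_1,D_2):(R_1,R_2,R_1+R_2,D_1,D_2)\in\operatorname{conv}K+\mathbb{R}_+^5\big\},
\end{align*}
which is closed and convex.

It remains to show that $v\in\operatorname{conv}K$ for every test channel, and we may take $Q$ constant. Discard any letter $u_1$ with $p(u_1|y_1)=0$ for all $y_1$. Then
\begin{align*}
\mathcal{W}=\Big\{w\in\mathbb{R}_+^{\mathcal{U}_1}:\ \sum_{u_1}w(u_1)p(u_1|y_1)=1\mbox{ for all }y_1\in\mathcal{Y}_1\Big\}
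\end{align*}
is a bounded polytope containing $w\equiv1$. Each $w\in\mathcal{W}$ gives a test channel in which $p(u_1|y_1)$ is replaced by $w(u_1)p(u_1|y_1)$. This multiplies $p(u_1)$ by $w(u_1)$. It changes neither the law of $(Y_1,Y_2,U_2)$ nor its conditional law given any value of $U_1$ that still occurs. The coordinates of $v$ are
\begin{gather*}
H(Y_1|U_2)-H(Y_1|U_1,U_2),\qquad H(Y_2|U_1)-H(Y_2|U_1,U_2),\\
H(Y_1,Y_2)-H(Y_1,Y_2|U_1,U_2),\qquad H(Y_1|U_1,U_2),\qquad H(Y_2|U_1,U_2).
\end{gather*}
Each term conditioned on $U_1$ is linear in $w$, and the other terms are constant. So $v$ is affine in $w$.

A vertex of $\mathcal{W}$ has at most $|\mathcal{Y}_1|$ nonzero entries, because $\mathcal{W}$ is cut out of the orthant by $|\mathcal{Y}_1|$ equations. Writing $w\equiv1$ as a convex combination of vertices, we express $v$ as a convex combination of vectors of test channels with $|\mathcal{U}_1|\le|\mathcal{Y}_1|$ and the same $p(u_2|y_2)$. Repeating the argument for $U_2$ in each of them gives $v\in\operatorname{conv}K$.
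\end{proof}

\begin{thebibliography}{99}

\bibitem{Berger} T. Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications} (G. Longo, ed.), Springer, 1977.

\bibitem{Tung} S.-Y. Tung, \emph{Multiterminal Source Coding}. PhD thesis, Cornell University, 1978.

\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, 1973.

\bibitem{BY} T. Berger and R. W. Yeung, ``Multiterminal source encoding with one distortion criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 2, 1989.

\bibitem{WTV} A. B. Wagner, S. Tavildar, and P. Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.

\bibitem{CSX} J. Chen, H. Sun, and Y. Xu, ``Rate region of two-terminal source coding at low distortions,'' arXiv:2612.09050, 2026.

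\bibitem{CW} T. A. Courtade and T. Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014. arXiv:1110.3069.

\bibitem{Courtade} T. A. Courtade, ``Information masking and amplification: The source coding setting,'' arXiv:1204.5710, 2012.

\bibitem{UAZ} Y. Ugur, I. Estella Aguerri, and A. Zaidi, ``A generalization of Blahut-Arimoto algorithm to compute rate-distortion regions of multiterminal source coding under logarithmic loss,'' arXiv:1708.07309, 2017.

\bibitem{Kaspi} A. H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.

\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, and A. Rao, ``How to compress interactive communication,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2010.

\bibitem{BR} M. Braverman and A. Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, 2014.

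\bibitem{Jana} S. Jana, ``Alphabet sizes of auxiliary random variables in canonical inner bounds,'' in \emph{Proc. Conference on Information Sciences and Systems}, 2009.

\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.

\bibitem{Eggleston} H. G. Eggleston, \emph{Convexity}. Cambridge University Press, 1958.

\end{thebibliography}

\end{document}
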